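# THE ERROR FLOOR OF TRAINING WITH QUANTIZED WEIGHTS AND GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a parameter server sends quantized weights to its workers and receives quantized gradients, known regret bounds stop at a nonzero error. We determine how much of this error is unavoidable for linear models when workers keep no state between rounds. Our lower bounds hold for every protocol and are matched by explicit ones. With $b_w$ bits per weight and $b_g$ bits per gradient coordinate, and a horizon $T$ between polynomial and exponential in the dimension $d$, the answer is governed by the single quantity $\rho=2^{-(b_w+b_g)}/\sqrt{d\ln T}$. We prove that (i) the minimax average regret for convex, $G$-Lipschitz, $L$-smooth losses is $\Theta(\min\{G\rho,L\rho^2\})$; (ii) on data separable with a small margin $\gamma$, the minimax mistake rate is $\exp(-\Theta(1+\sqrt{\gamma\ln T/\rho}))$, and is close to that of random guessing when $\gamma\ll\rho/\ln T$; and (iii) both laws extend down to one bit per round. The last case gives the exact exponents in the sample complexity of non-interactive locally private learning of linear models.

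## 1 INTRODUCTION

Distributed training sends a model from the server to the workers, and gradients in the opposite direction. Quantizing the gradients alone is well understood. It increases the variance but preserves convergence (Alistarh et al., 2017; Wen et al., 2017), and the corresponding lower bounds show only a polynomial slowdown (Barnes & Özgür, 2019; Mayekar & Tyagi, 2020; Kim, 2026).

Hou et al. (2019) quantize both directions, so that only the server stores a full-precision model. Their bound on the average regret of this model tends to $LD\sqrt{D^2+d\alpha^2\Delta_w^2/4}$. Here $D$ is the diameter of the domain, $\alpha$ is the scale of the weight grid, and $\Delta_w$ is its resolution. In their analysis, the gradient resolution $\Delta_g$ affects only the speed. Later analyses of quantized training also end in an error governed by the weight quantizer (Nikdan et al., 2026; Counathe et al., 2026). These results concern particular algorithms, and leave open whether a better use of the same bits removes the error.

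Two ways of removing it are known. Workers may keep full-precision state and receive compressed updates to it (Gruntkowska et al., 2023; Yang et al., 2026). This gives up the storage saving, and is unavailable when a device participates only once (Kairouz et al., 2021). Alternatively, the loss may be a polynomial, in which case independent quantizations give unbiased gradients (Zhang et al., 2017).

We settle the question for linear models with general convex losses and stateless workers. The results are as follows.

1. The error is unavoidable. With $b_w+b_g\ge1$, no protocol has average regret below a constant times $\min\{G\rho,L\rho^2\}$, where $\rho=2^{-(b_w+b_g)}/\sqrt{d\ln T}$. This allows arbitrary codebooks, interaction and computation (Theorem 1).
2. This error is attained with one message in each direction. It therefore depends on the two resolutions only through their product: a bit spent on the gradients lowers it as much as a bit spent on the weights (Theorem 1).
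3. Separable data has a critical margin of order $\rho/\ln T$. Far below it, no protocol does appreciably better than guessing. Above it, the optimal mistake rate is exponentially small in the square root of the ratio between the two margins (Theorem 2).
4. The theorems also cover less than one bit per coordinate. With no downlink, they give the sample complexities $\exp(\Theta(1/\varepsilon))$, $\exp(\Theta(\varepsilon^{-1/2}))$ and $\exp(\Theta(\gamma^{-1/2}))$ for Lipschitz losses, smooth losses and halfspaces (Corollary 1). This makes the exponential lower bounds of Dagan & Feldman (2020) tight.

**Notations.** $\mathbb B^d$ is the Euclidean unit ball, and $\mathsf C_k$ is the Chebyshev polynomial with $\mathsf C_k(\cos\theta)=\cos k\theta$. A trigonometric polynomial of degree at most $\lambda$ is a function $\sum_{\omega=-\lambda}^{\lambda}c_\omega e^{i\omega s}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The constants in $\Theta$ and $\asymp$ are also absolute. We write $\tau=\ln T$.

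## 2 PRELIMINARIES

### 2.1 Online Learning

A sequence of losses $f_1,\dots,f_T$ is fixed in advance. Before round $t$, the server chooses $\mathbf w_t\in\mathbb B^d$. As in Hou et al. (2019), the regret is measured at these full-precision weights:
$$R(T)=\sum_{t=1}^Tf_t(\mathbf w_t)-\min_{\mathbf w\in\mathbb B^d}\sum_{t=1}^Tf_t(\mathbf w).$$
Any error that remains is thus caused by training through quantized messages, and not by rounding the final model.

### 2.2 Weight and Gradient Quantization

In round $t$, a worker receives the example that defines $f_t$. It then runs a two-party communication protocol with the server. The server sends at most $B_w$ bits and the worker at most $B_g$ bits, with any number of alternations. Put $B=B_w+B_g$, $b_w=B_w/d$ and $b_g=B_g/d$.

All parties share a random string that is independent of the data. The protocol tree may depend on this string and on $t$. The server remembers everything it has seen. The worker is *stateless*: its messages depend only on its example, $t$, the shared string and the current round's transcript. All maps are measurable, and computation is unrestricted.

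Sending quantized weights and returning a quantized gradient is one such protocol, with $\Delta_w\asymp2^{-b_w}$ and $\Delta_g\asymp2^{-b_g}$.

## 3 LIMITS OF QUANTIZED TRAINING

### 3.1 Assumptions

The closest earlier lower bounds are those of Dagan & Feldman (2020), in which workers receive nothing that depends on earlier data. Bounds on total communication are known for learning and solving linear models (Acharya et al., 2019; Ghadiri et al., 2024) and for approximating inner products (Chakrabarti & Regev, 2012; Alon & Klartag, 2017). In our setting, the server adapts to all earlier replies, and total communication can be exponential in $d$. Only the size of each exchange is limited.

We assume:

- (**A1**) $f_t(\mathbf w)=\ell_t(\langle\mathbf w,\mathbf x_t\rangle)$ with $\mathbf x_t\in\mathbb B^d$.
- (**A2**) $\ell_t:\mathbb R\to\mathbb R$ is convex and $G$-Lipschitz, and $\ell_t'$ is $L$-Lipschitz. Here $0<G\le L\le\infty$, and $L=\infty$ imposes no smoothness.
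- (**A3**) $B_w\ge0$, $B_g\ge1$, and $(d\,2^{B/d})^{16}\le T\le e^d$.

The exponent 16 is not optimized. Define the *resolution*
$$\rho=\frac{2^{-B/d}}{\sqrt{n\tau}},\qquad n=\min\{d,\;B+\tau\}.\tag{1}$$
When $B\ge d$, this equals $2^{-(b_w+b_g)}/\sqrt{d\ln T}$.

Assumption **A3** gives $d\ge2$ and $16\ln d\le\tau\le d$, so $d\ge64$. It follows that
$$64\le\tau\le n\le d,\qquad T^{-1/16}\le\rho\le1/\tau,\qquad d/\rho\le T^{1/8}.\tag{2}$$

### 3.2 What Quantized Messages Can Measure

The two Propositions below show that the server can observe the distribution of $\langle\mathbf w,\mathbf x\rangle$ up to frequencies of order $1/\rho$, and no further.

**Proposition 1.** *Assume **A3**. Let $\lambda=\lfloor c_0/\rho\rfloor$ with $c_0=10^{-5}$, and let $M>0$ be known to both parties. Suppose that the server holds $\mathbf w\in\mathbb B^d$, and the worker holds $\mathbf x\in\mathbb B^d$ and a real trigonometric polynomial $\phi$ of degree at most $\lambda$ with $\|\phi\|_\infty\le M$. With one message in each direction, within the budgets, the server can obtain a vector $\tilde{\mathbf g}$ such that*
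$$\mathbf E(\tilde{\mathbf g})=\phi(\langle\mathbf w,\mathbf x\rangle)\,\mathbf x,\qquad \mathbf E(\|\tilde{\mathbf g}\|^2)\le(24MT^{3/16})^2.$$

The server sends quantized weights $\hat{\mathbf w}$, and the worker returns a quantized gradient direction $\hat{\mathbf x}$. In the identity
$$\langle\mathbf w,\mathbf x\rangle=\langle\hat{\mathbf w},\mathbf x\rangle+\langle\mathbf w-\hat{\mathbf w},\hat{\mathbf x}\rangle+\langle\mathbf w-\hat{\mathbf w},\mathbf x-\hat{\mathbf x}\rangle,\tag{3}$$
the worker knows the first term and the server knows the second. Only the product of the two quantization errors is unknown, which explains why the bit-widths add.

We estimate this last term by sign sketches of a residual, as in Zandieh et al. (2025). The Poisson estimator (Beskos et al., 2006) turns these into an unbiased estimate of its complex exponential. Bits that exceed the budget are guessed, as in zero-communication protocols (Kerenidis et al., 2012).

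For the converse, let $m=\min\{d-2,\lceil B+\tau\rceil\}$, and draw hidden vectors $\mathbf u_1,\mathbf u_2$ independently and uniformly from $\mathbb B^m$. Each worker receives a fresh triple
$$(\mathbf v,z_1,z_2),\qquad\mathbf v\text{ uniform in }\mathbb B^m,\quad z_j=\xi_j-\langle\mathbf u_j,\mathbf v\rangle,\tag{4}$$
and an independent uniform sign $\sigma$. The pair $(\xi_1,\xi_2)$ is independent of all the other draws. Its law is $P\otimes Q$ under hypothesis $\mathcal H_1$, and $Q\otimes P$ under $\mathcal H_2$. The *view* consists of $\mathbf u_1,\mathbf u_2$, the shared string and all $T$ transcripts.

**Proposition 2.** *Assume **A3**, and let $\Lambda=e^{21}/\rho$. Let $P,Q$ be smooth probability densities supported in $[-a,a]$, $a\le1$, with the same first $k$ moments, where $k\ge\max\{e^2\Lambda a,4\tau\}$. For every protocol, the laws of the view under $\mathcal H_1$ and $\mathcal H_2$ are within total variation distance $T^{-2}$.*

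Even a server that is given the hidden vectors cannot distinguish the hypotheses, because it cannot describe these vectors precisely enough to a worker. The main step bounds the Fourier transform of an inner product on a partition into rectangles (Lemma 2). Rao & Yehudayoff (2022) use estimates of this type on the hypercube. We use the sharp Hausdorff–Young inequality, whose constant gives the correct joint dependence on $B$, $d$ and $T$.

### 3.3 Convex Losses

Let $\mathcal R$ be the infimum over protocols of the supremum of $\mathbf E(R(T))/T$ over sequences satisfying **A1** and **A2**.

**Theorem 1.** *Under **A3**,*
$$c\min\{G\rho,\;L\rho^2\}\;\le\;\mathcal R\;\le\;C\min\{G\rho,\;L\rho^2\}.$$
*The upper bound uses one message in each direction per round. The lower bound also holds for the excess risk of the server's final model on i.i.d. examples.*

When $B\ge d$, the optimal error can be written as
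$$\Theta\left(\min\left\{\frac{G\,\Delta_w\Delta_g}{\sqrt{d\ln T}},\;\frac{L\,\Delta_w^2\Delta_g^2}{d\ln T}\right\}\right).$$
It decreases only logarithmically with $T$, as in Gaussian deconvolution (Carroll & Hall, 1988). It is a floor in the sense that squaring the training time gains only a constant factor.

Equivalently, in this range and for $L=\infty$, error $G\varepsilon$ requires, and is achieved with,
$$b_w+b_g=\log_2\frac1{\varepsilon\sqrt{d\ln T}}\pm O(1).$$
The hard losses are convex, twice differentiable and have bounded gradients. The lower bound therefore applies to the whole class studied by Hou et al. (2019).

Two extensions are immediate.

- If a worker holds an arbitrary minibatch, Theorem 1 is unchanged. The worker can sample one example, and the adversary can repeat one.
- If workers retain $S$ bits between rounds, the server can store these bits for them. The lower bound then holds with $B+2S$ in place of $B$, in both (1) and **A3**. Retaining the previous quantized model does not remove the floor.

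### 3.4 Separable Data

Now let $(\mathbf x_t,y_t)\in\mathbb B^d\times\{\pm1\}$, and suppose that some $\mathbf w^*\in\mathbb B^d$ satisfies $y_t\langle\mathbf w^*,\mathbf x_t\rangle\ge\gamma$ for all $t$. Round $t$ is a mistake if $y_t\langle\mathbf w_t,\mathbf x_t\rangle\le0$. Let $\mathcal M$ be the minimax expected fraction of mistakes. In full precision, the perceptron gives at most $1/(\gamma^2T)$.

**Theorem 2.** *Assume **A3**, and let $\gamma_*=\rho/\ln T$. For $0<\gamma\le c\rho\ln T$,*
$$\tfrac12\exp\big(-C\sqrt{\gamma/\gamma_*}\big)-T^{-2}\;\le\;\mathcal M\;\le\;C\exp\big(-c\sqrt{\gamma/\gamma_*}\big).$$
*The lower bound holds on i.i.d. examples, for the error of any classifier that the server constructs, linear or not.*

For example, let $\gamma=1/d$ and $T=d^{30}$. The full-precision perceptron makes at most $d^2$ mistakes. With quantized messages, the optimal mistake rate falls from $49\%$ to $1\%$ at
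$$b_w+b_g=\tfrac12\log_2d-\tfrac32\log_2\ln d\pm O(1).$$

The critical margin is smaller than $\rho$ by a factor of $\ln T$. Separable data lies on one side of the decision boundary, and polynomials resolve finer scales at the end of an interval than in its interior. Kanade & Thaler (2014) use such one-sided approximations in reliable learning. For the lower bound, the device of exchanging two moment-matched distributions is due to Dagan & Feldman (2020). In (4), both are hidden behind the same vector $\mathbf v$. Using separate halves of the coordinates would replace $2^{-B/d}$ by $4^{-B/d}$.

## 4 LEARNING WITHOUT A DOWNLINK

When $B_w=0$ and $B_g=1$, (1) gives $\rho\asymp1/\ln T$. This case is closely related to non-interactive local privacy. There, each user releases one randomized message, whose likelihood ratio between any two examples is at most $e$.

Smith et al. (2017) asked whether private learning needs interaction. Dagan & Feldman (2020) proved that it does for linear models, with lower bounds exponential in a power of the inverse accuracy or margin. Upper bounds based on polynomial approximation appear in Zheng et al. (2017) and Wang et al. (2019). To our knowledge, the exact exponents were not known.

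**Corollary 1.** *Consider the following tasks on i.i.d. examples.*

| *Task* | $\Xi$ |
|---|---|
| *Expected excess risk $\varepsilon$, with $G=1$, $L=\infty$* | $1/\varepsilon$ |
| *Expected excess risk $\varepsilon$, with $G=L=1$* | $\varepsilon^{-1/2}$ |
| *Expected classification error $1/4$, with margin $\gamma$* | $\gamma^{-1/2}$ |

*If $\Xi\ge C$ and $C\Xi\le d\le e^{c\Xi}$, then $\exp(\Theta(\Xi))$ users are necessary and sufficient. This holds both with one bit per user and no downlink, and under non-interactive local privacy.*

## 5 CONCLUSION

For linear models trained with stateless workers, one resolution $\rho$ describes the combined effect of weight and gradient quantization. It determines both the optimal error for convex losses and the smallest learnable margin.

The results are worst-case, and the absolute constants are far from practical. The upper bounds use the linear structure in (3), and we make no such claim for general convex losses or deep networks.

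## A LEMMAS

We use four classical facts.

- (**F1**; Beckner, 1975) Let $1<p\le2$, $1/p+1/p'=1$, and $\hat f(\mathbf y)=\int_{\mathbb R^m}f(\mathbf v)e^{-2\pi i\langle\mathbf y,\mathbf v\rangle}d\mathbf v$. Then $\|\hat f\|_{p'}\le(p^{1/p}/p'^{1/p'})^{m/2}\|f\|_p$.
- (**F2**; Rivlin, 1990) If a real polynomial $p$ has degree at most $k$ and $|p|\le1$ on $[-1,1]$, then $|p'(s)|\le k/\sqrt{1-s^2}$ for $|s|<1$, and $|p'(s)|\le\mathsf C_k'(s)$ for $s\ge1$.
- (**F3**; the Jackson kernel, DeVore & Lorentz, 1993) For every integer $\lambda\ge0$, there is an even probability density on $[-\pi,\pi]$ that is a trigonometric polynomial of degree at most $\lambda$ and has second moment at most $C/(\lambda+1)^2$.
- (**F4**; Hazan, 2016) Projected gradient descent on $\mathbb B^d$, started at $\mathbf 0$ with step $\eta$, satisfies $\sum_t\langle\tilde{\mathbf g}_t,\mathbf w_t-\mathbf w^*\rangle\le\frac1{2\eta}+\frac\eta2\sum_t\|\tilde{\mathbf g}_t\|^2$ for all $\mathbf w^*\in\mathbb B^d$.

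**Lemma 1.** *For every integer $\beta\ge0$, vectors in $\mathbb B^d$ can be encoded in $\beta$ bits with Euclidean error at most $\delta=9\cdot2^{-\beta/d}$.*

*Proof.* If $\delta\ge1$, decode to $\mathbf 0$. Otherwise, round each coordinate toward zero to a multiple of $\delta/\sqrt d$. The error is at most $\delta$, and the result lies in $\mathbb B^d$. The grid cubes centered at the possible results are disjoint and lie in $2\mathbb B^d$. Since $\mathrm{vol}(\mathbb B^d)\le(2\pi e/d)^{d/2}$, there are at most $(2\sqrt{2\pi e}/\delta)^d\le2^\beta$ of them. □

**Lemma 2.** *Let $\mu$ be the uniform probability measure on $\mathbb B^m$. Let $\{A_\pi\times E_\pi\}$ be a partition of $\mathbb B^m\times\mathbb B^m$ into at most $2^B$ measurable rectangles. For every measurable $\chi$ with $|\chi|\le1$, every $\omega\ne0$ and every $0<q\le m/2$,*
$$\sum_\pi\int_{A_\pi}\left|\int_{E_\pi}\chi(\mathbf v)e^{i\omega\langle\mathbf u,\mathbf v\rangle}\mu(d\mathbf v)\right|\mu(d\mathbf u)\le\left(\frac{3\cdot2^{B/m}\sqrt{mq}}{|\omega|}\right)^q.$$

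*Proof.* Put $\theta=q/m\le1/2$, $p'=1/\theta$ and $V=\mathrm{vol}(\mathbb B^m)$. As $(1-\theta)^{-(1-\theta)}\le e^\theta$, the constant in **F1** is at most $(e\theta)^{q/2}$. Apply Hölder's inequality in $\mathbf u$, and then **F1** to $\chi\mathbf 1_E$ with $\mathbf y=-\omega\mathbf u/(2\pi)$. This gives
$$\int_A\left|\int_E\chi e^{i\omega\langle\mathbf u,\mathbf v\rangle}d\mathbf v\right|d\mathbf u\le\left(\frac{2\pi\sqrt{e\theta}}{|\omega|}\right)^q\big(\mathrm{vol}(A)\,\mathrm{vol}(E)\big)^{1-\theta}.$$

The numbers $\mu(A_\pi)\mu(E_\pi)$ sum to one. By concavity, their $(1-\theta)$th powers sum to at most $2^{B\theta}$. Dividing the last display by $V^2$ and summing over the rectangles gives the bound
$$\left(\frac{2\pi\sqrt{e\theta}\;2^{B/m}}{|\omega|\,V^{2/m}}\right)^q.$$
The ball contains a cube of side $2/\sqrt m$, so $V^{2/m}\ge4/m$. Finally, $m\sqrt\theta=\sqrt{mq}$ and $\pi\sqrt e/2<3$. □

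The next Lemma uses the standard duality between polynomial inequalities and moment matching (see, e.g., Lepski et al., 1999).

**Lemma 3.** *Let $k\ge1$ and $0<h\le a/4$. Let $K$ be a smooth even probability density supported in $[-h/2,h/2]$. There are smooth probability densities $P,Q$ supported in $[-a,a]$, with the same first $k$ moments, such that*
$$P\ge\theta K(\cdot-h),\qquad Q\ge\theta K(\cdot+h).$$
*They can be chosen in either of two ways:*

*(i) with $\theta\ge1-4kh/a$;*

*(ii) with $\theta\ge\exp(-6k\sqrt{h/a})$ and $P$ supported in $[h/2,a]$.*

*Proof.* Let $I\subset[-a/2,a/2]$ be a closed interval. Suppose that
$$|p(h)-p(-h)|\le N\sup_I|p|\tag{5}$$
for all real polynomials $p$ of degree at most $k$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu=\nu_+-\nu_-$ on $I$ with $\|\nu\|\le N$ and $\int p\,d\nu=p(h)-p(-h)$ for these $p$.

Taking $p=1$ shows that $\nu_+$ and $\nu_-$ have equal mass. Put $\theta=1/(1+\|\nu\|/2)$. Then $\theta(\delta_h+\nu_-)$ and $\theta(\delta_{-h}+\nu_+)$ are probability measures with the same first $k$ moments. Convolving both with $K$ preserves this property and gives $P$ and $Q$.

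For (i), take $I=[-a/2,a/2]$. By **F2**, $|p'|\le(4k/a)\sup_I|p|$ on $[-a/4,a/4]$. Thus (5) holds with $N=8kh/a$.

For (ii), take $I=[h,a/2]$. Map $I$ affinely onto $[-1,1]$ so that $h$ goes to $1$. Then $-h$ goes to $1+r$ with $r\le16h/a$. Integrating the second bound in **F2** gives (5) with $N=\mathsf C_k(1+r)-1$. Hence
$$1/\theta\le\mathsf C_k(1+r)\le\cosh(k\sqrt{2r})\le\exp(6k\sqrt{h/a}).\qquad\square$$

**Lemma 4.** *(a) For every odd $\kappa\ge1$, there is an odd nondecreasing polynomial $H$ of degree $2\kappa-1$ with $H(1)=1$ such that, for $0\le s\le1$,*
$$H(s)\ge\min\{1,\kappa s\}/5,\qquad s(1-H(s))\le5H(s)/\kappa.$$
*(b) For every $k\ge1$, there is a polynomial $p$ of degree $k-1$ with $1\le p\le6^k$ on $[-1,0]$, and $0\le p(s)\le\min\{1,1/(k^2s)\}$ on $(0,1]$.*

*Proof.* (a) Let $q(s)=(\mathsf C_\kappa(s)/(\kappa s))^2$, which is an even polynomial. On $[0,1]$, $|\mathsf C_\kappa(s)|=|\sin(\kappa\arcsin s)|$. Hence $q(s)\le\min\{1,(\kappa s)^{-2}\}$ on $[0,1]$, and $q\ge4/\pi^2\ge2/5$ on $[0,1/\kappa]$.

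Put $Z=\int_0^1q\le2/\kappa$ and $H(s)=Z^{-1}\int_0^sq$. Both claims follow from
$$ZH(s)\ge\tfrac25\min\{s,1/\kappa\},\qquad Z(1-H(s))\le\min\{2/\kappa,\;1/(\kappa^2s)\}.$$

(b) Let $p(s)=(1-\mathsf C_k(1-2s))/(2k^2s)$. For $s=\sin^2\vartheta$, this equals $(\sin k\vartheta/(k\sin\vartheta))^2$, which gives the bounds on $(0,1]$. For $s\in[-1,0)$, $k^2p(s)$ is the slope of the chord of $\mathsf C_k$ over $[1,1-2s]$. The bounds follow because $\mathsf C_k$ is convex on $[1,\infty)$, $\mathsf C_k'(1)=k^2$ and $\mathsf C_k(3)\le6^k$. □

## B PROOFS

### B.1 Proof for Proposition 1

*Proof.* **Budgets.** Reserve one bit of the worker's budget. Call the party with the larger remaining budget the *sender*, and the other the *receiver*. Reserve $k_0=\min\{d,\max\{B_w,B_g-1\}\}$ bits of the sender's budget.

With the bits that are left, the parties send $\hat{\mathbf w}$ and $\hat{\mathbf x}$ using Lemma 1, with error bounds $\delta_w$ and $\delta_g$. At most $2d$ bits were reserved, so
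$$\delta:=\delta_w\delta_g\le324\cdot2^{-B/d}.$$

Put $k=(k_0+\tau/16)/3$. Since $k_0\ge\min\{d,(B-1)/2\}$ and $\tau\ge64$, we have $k\ge n/96$. The choice of $c_0$ then gives $\lambda\delta\le\sqrt{k\tau}/27$. Using also $k\ge\tau/48$, the number $\epsilon=\lambda\delta/k$ satisfies
$$\epsilon\le1,\qquad44k\epsilon^2\le\tau/16.\tag{6}$$

**The unknown term.** The server knows $(\mathbf w-\hat{\mathbf w})/\delta_w$, and the worker knows $(\mathbf x-\hat{\mathbf x})/\delta_g$. Each pads its vector to unit length in $\mathbb R^{d+2}$, using a different extra coordinate. Let $\mathbf a$ be the sender's unit vector and $\mathbf a'$ the receiver's. The last term in (3) is $\delta\langle\mathbf a,\mathbf a'\rangle$.

The shared string provides the following independent variables:

- $\omega$, uniform in $\{-\lambda,\dots,\lambda\}$;
- $N$, Poisson with mean $k$;
- standard Gaussian vectors $\mathbf h_1,\mathbf h_2,\dots\in\mathbb R^{d+2}$;
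- uniform signs $\sigma_1',\sigma_2',\dots$.

Let $\sigma_j=\mathrm{sign}\langle\mathbf h_j,\mathbf a\rangle$ and $Y_j=\sqrt{\pi/2}\,\sigma_j\langle\mathbf h_j,\mathbf a'\rangle$. Then
$$\mathbf E(Y_j)=\langle\mathbf a,\mathbf a'\rangle,\qquad\mathbf E(Y_j^2)=\pi/2,\qquad\mathbf E(Y_j^4)=3\pi^2/4.$$

The sender transmits $\sigma_1,\dots,\sigma_{k_0}$. The receiver computes
$$\Gamma=\prod_{j=1}^N\big(1+i\omega\delta Y_j/k\big),$$
using the guess $\sigma_j'$ in place of $\sigma_j$ for $j>k_0$. The sender sets $F=2^{(N-k_0)_+}$ if all the guesses used are correct, and $F=0$ otherwise. Averaging over the guesses, the $\mathbf h_j$ and $N$, in this order, gives
$$\mathbf E(F\Gamma\mid\omega)=\mathbf E\big((1+i\omega\delta\langle\mathbf a,\mathbf a'\rangle/k)^N\mid\omega\big)=e^{i\omega\delta\langle\mathbf a,\mathbf a'\rangle}.\tag{7}$$

Moreover, $\mathbf E(|1+i\omega\delta Y_j/k|^3\mid\omega)\le\mathbf E((1+\epsilon^2Y_j^2)^2)\le r$, where $r=1+11\epsilon^2$. By (6) and $3k=k_0+\tau/16$,
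$$\mathbf E(|F\Gamma|^3)\le\mathbf E\big(4^{(N-k_0)_+}r^N\big)\le e^{k(r-1)}+4^{-k_0}e^{k(4r-1)}\le2T^{1/8}.\tag{8}$$

Write $\phi(s)=\sum c_\omega e^{i\omega s}$, so that $|c_\omega|\le M$. One of $F,\Gamma$ is known to the server and the other to the worker. Call them $A_s$ and $A_w$, respectively. The server forms $\alpha$ and the worker forms $\beta$, where
$$\alpha=A_se^{i\omega\langle\mathbf w-\hat{\mathbf w},\hat{\mathbf x}\rangle},\qquad\beta=A_we^{i\omega\langle\hat{\mathbf w},\mathbf x\rangle}c_\omega/M.$$
By (3) and (7),
$$(2\lambda+1)M\,\mathbf E(\alpha\beta)=\phi(\langle\mathbf w,\mathbf x\rangle).\tag{9}$$

**The last bit.** The shared string also provides, independently, $J$ uniform in $\{1,\dots,d\}$, $\iota$ uniform in $\{1,i\}$, and a real $U$ with density $\frac12(1+|u|)^{-2}$. The worker computes $z=\mathrm{Re}(\bar\iota\beta)x_J$, and sends the indicator $\chi$ that $U$ lies between $0$ and $z$.

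The server computes $\hat z=2\chi\,\mathrm{sign}(U)(1+|U|)^2$. Integrating over $U$ gives $\mathbf E_U(\hat z)=z$ and $\mathbf E_U(\hat z^2)\le2|z|(1+|z|)^2$. With $\mathbf e_J$ the $J$th basis vector, the output is
$$\tilde{\mathbf g}=2d(2\lambda+1)M\,\mathrm{Re}(\iota\alpha)\,\hat z\,\mathbf e_J.$$

If a guess is wrong, then $\alpha=0$ or $z=0$. Otherwise $|A_s|,|A_w|\ge1$ and $|z|\le|A_w|$. In both cases, $|\alpha|^2\mathbf E_U(\hat z^2)\le8|F\Gamma|^3$. By (8) and (2),
$$\sqrt{\mathbf E(\|\tilde{\mathbf g}\|^2)}\le8d(2\lambda+1)MT^{1/16}\le24M(d/\rho)T^{1/16}\le24MT^{3/16}.$$

Since $\sum_\iota\mathrm{Re}(\iota\alpha)\mathrm{Re}(\bar\iota\beta)=\mathrm{Re}(\alpha\beta)$, (9) gives the stated mean. Nothing the server sends depends on the worker's message, so one message in each direction suffices. □

Now use this protocol in every round, with fresh shared randomness and with polynomials $\phi_t$ bounded by $M$. Let the server run projected gradient descent with step $1/(V\sqrt T)$, where $V=24MT^{3/16}$. Fix $\mathbf w^*\in\mathbb B^d$, and put $s_t=\langle\mathbf w_t,\mathbf x_t\rangle$ and $s_t^*=\langle\mathbf w^*,\mathbf x_t\rangle$. By **F4**,
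$$\frac1T\,\mathbf E\Big(\sum_{t=1}^T\phi_t(s_t)(s_t-s_t^*)\Big)\le\frac V{\sqrt T}=24MT^{-5/16}.\tag{10}$$

### B.2 Proof for Proposition 2

*Proof.* **Parameters.** We have $n/2\le m\le2n$. Thus $q=\tau/4$ satisfies $16\le q\le m/2$.

We also have $2^{B/m}\le e^42^{B/d}$. This is clear if $m\ge B$. Otherwise $m=d-2$, so $B/m-B/d\le4B/d^2$, and the claim follows from $2^{B/d}\le e^d$. Therefore
$$3\cdot2^{B/m}\sqrt{mq}\le e^5/\rho=e^{-16}\Lambda.$$
The bound in Lemma 2 is thus at most $T^{-4}(\Lambda/|\omega|)^q$.

**One round.** Consider a deterministic $B$-bit protocol between a party holding $\mathbf u=(\mathbf u_1,\mathbf u_2)$ and a party holding $(\mathbf v,\mathbf z)$, where $\mathbf z=(z_1,z_2)\in[-2,2]^2$. For fixed $\mathbf z$, the pairs $(\mathbf u,\mathbf v)$ that produce transcript $\pi$ form a rectangle $A_\pi\times E_{\pi,\mathbf z}$. There are at most $2^B$ transcripts.

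Let $D=P\otimes Q-Q\otimes P$. The $L_1$ distance between the two laws of $(\mathbf u,\mathbf z,\text{transcript})$ is
$$\mathcal D=\int_{[-2,2]^2}\sum_\pi\int_{A_\pi}\left|\int_{E_{\pi,\mathbf z}}D\big(z_1+\langle\mathbf u_1,\mathbf v\rangle,\,z_2+\langle\mathbf u_2,\mathbf v\rangle\big)\mu(d\mathbf v)\right|\mu^{\otimes2}(d\mathbf u)\,d\mathbf z.$$

Insert the inversion formula $D(\boldsymbol\xi)=(2\pi)^{-2}\int\check D(\boldsymbol\omega)e^{i\langle\boldsymbol\omega,\boldsymbol\xi\rangle}d\boldsymbol\omega$, where $\check D(\boldsymbol\omega)=\int D(\boldsymbol\xi)e^{-i\langle\boldsymbol\omega,\boldsymbol\xi\rangle}d\boldsymbol\xi$. Move the absolute value inside the integral over $\boldsymbol\omega$.

If $|\omega_1|\ge|\omega_2|$, fix $\mathbf u_2$ and apply Lemma 2 in $(\mathbf u_1,\mathbf v)$, with $\chi(\mathbf v)=e^{i\omega_2\langle\mathbf u_2,\mathbf v\rangle}$. Otherwise, exchange the two indices. The sum in Lemma 2 is also at most one. Hence
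$$\mathcal D\le\frac{16}{4\pi^2}\int_{\mathbb R^2}|\check D(\boldsymbol\omega)|\min\Big\{1,\;T^{-4}\big(\Lambda/\|\boldsymbol\omega\|_\infty\big)^q\Big\}d\boldsymbol\omega.$$

For $|\omega|\le\Lambda$, Taylor's theorem and the matching moments give
$$|\check P(\omega)-\check Q(\omega)|\le2(\Lambda a)^k/k!\le2e^{-k}\le2T^{-4}.$$
So $|\check D|\le4T^{-4}$ on $[-\Lambda,\Lambda]^2$, and this square contributes at most $16\Lambda^2T^{-4}$ to the integral. Outside it, $|\check D|\le2$, and the contribution is at most
$$2T^{-4}\int_\Lambda^\infty8r(\Lambda/r)^q\,dr\le2\Lambda^2T^{-4}.$$
By (2), we obtain $\mathcal D\le9\Lambda^2T^{-4}\le9e^{42}T^{1/8-4}\le T^{-3}$.

**All rounds.** Change the rounds from $\mathcal H_1$ to $\mathcal H_2$ one at a time. When changing round $t$, fix the shared string, the variables $(\mathbf v,\xi_1,\xi_2,\sigma)$ of all earlier rounds, and the sign $\sigma$ of round $t$. These are jointly independent of $\mathbf u$ and of the current $(\mathbf v,\xi_1,\xi_2)$.

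All earlier transcripts are now functions of $\mathbf u$. Since the worker is stateless, round $t$ is a deterministic protocol of the kind just analyzed. Given $\mathbf u$, the shared string and the transcripts through round $t$, the later transcripts have the same conditional law in both experiments. Each change therefore moves the law of the view by at most $T^{-3}$. Summing over $t$ finishes the proof. □

### B.3 Proof for Theorem 1

*Proof.* **Upper bound.** Put $\mathcal F=\min\{G\rho,L\rho^2\}$. Since $L\ge G$ and $\rho\le1$, we have $G\rho^2\le\mathcal F$.

Let $\zeta$ have the density in **F3**, with $\lambda$ as in Proposition 1. Then $\mathbf E(\zeta)=0$ and $\mathbf E(\zeta^2)\le C\rho^2$. The function $\bar\ell_t(s)=\mathbf E(\ell_t(s+\zeta))$ is convex and differentiable, and
$$0\le\bar\ell_t-\ell_t\le\min\{G\,\mathbf E|\zeta|,\;L\,\mathbf E(\zeta^2)/2\}\le C\mathcal F.$$

Let $\psi_t$ be the $2\pi$-periodic function equal to the right derivative of $\ell_t$ on $[-\pi,\pi)$. Put $\phi_t(s)=\mathbf E(\psi_t(s+\zeta))$. This is a trigonometric polynomial of degree at most $\lambda$, bounded by $G$, and known to the worker. For $|s|\le1$,
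$$|\phi_t(s)-\bar\ell_t'(s)|\le2G\Pr(|\zeta|>2)\le CG\rho^2.$$

By convexity of $\bar\ell_t$, for all $s,s^*\in[-1,1]$,
$$\ell_t(s)-\ell_t(s^*)\le\bar\ell_t'(s)(s-s^*)+C\mathcal F\le\phi_t(s)(s-s^*)+C\mathcal F.$$
Sum over $t$ and apply (10) with $M=G$. Since $GT^{-5/16}\le G\rho^5\le\mathcal F$, we get $\mathcal R\le C\mathcal F$.

**Lower bound.** Take $a=1$, $k=\lceil e^2\Lambda\rceil$ and $h=1/(32k)$. By (2), $k\ge4\tau$, $h\asymp\rho$ and $h\ge1/T$. Lemma 3(i) gives $P,Q$ with $\theta\ge7/8$, and Proposition 2 applies to them.

From (4), form the example
$$\mathbf x=(\mathbf v,1)/\sqrt2,\qquad y=-z_1/2\in[-1,1],$$
padding vectors with zeros to dimension $d$. First use the loss $|\langle\mathbf w,\mathbf x\rangle-y|$.

Let $\mathbf w^{(1)}=(\mathbf u_1,-h)/\sqrt2$ and $\mathbf w^{(2)}=(\mathbf u_1,h)/\sqrt2$, which lie in $\mathbb B^d$. Given $\mathbf u$, let $\mathcal E_j(\mathbf w)$ be the risk of $\mathbf w$ minus that of $\mathbf w^{(j)}$ under $\mathcal H_j$. Then $|\mathcal E_j|\le2$.

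The residuals of $\mathbf w^{(1)}$ and $\mathbf w^{(2)}$ are $(\xi_1-h)/2$ and $(\xi_1+h)/2$. The residual of a fixed $\mathbf w$ is $(\xi_1-r)/2$, where $r=\langle\mathbf u_1,\mathbf v\rangle-2\langle\mathbf w,\mathbf x\rangle$ is independent of $\xi_1$. Split off the part $\frac78K(\cdot-h)$ of $P$. For every real $r$,
$$\mathbf E_P\big(|\xi_1-r|-|\xi_1-h|\big)\ge\tfrac78\big(|r-h|-h/2\big)-\tfrac18|r-h|\ge\tfrac34|r-h|-h/2.$$
In the same way, $\mathbf E_Q(|\xi_1-r|-|\xi_1+h|)\ge\frac34|r+h|-h/2$. As $|r-h|+|r+h|\ge2h$,
$$\mathcal E_1(\mathbf w)+\mathcal E_2(\mathbf w)\ge h/4\qquad\text{for all }\mathbf w\text{ and }\mathbf u.$$

Let $\mathbf w$ be any iterate or final output of the server. Both $\mathcal E_j(\mathbf w)$ are functions of the view. By Proposition 2,
$$\mathbf E_{\mathcal H_1}(\mathcal E_1(\mathbf w))+\mathbf E_{\mathcal H_2}(\mathcal E_2(\mathbf w))\ge h/4-4T^{-2}\ge h/8.$$
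The final output therefore has expected excess risk at least $h/16$ under one of the hypotheses. Given $\mathbf u$, the example in round $t$ is independent of $\mathbf w_t$. Averaging the last display over $t$ gives the same bound for the average regret.

Finally, put $\epsilon=h/32$ and $G'=\min\{G,L\epsilon\}$, and use the loss $\ell(s)=G'\sqrt{(s-y)^2+\epsilon^2}$. It satisfies **A2**, and $0\le\ell(s)-G'|s-y|\le G'\epsilon$. The bound becomes $G'(h/16-\epsilon)=G'h/32\ge c\mathcal F$.

The examples are drawn independently of the shared string. Thus, for each protocol, some fixed sequence attains the regret bound, and some fixed distribution attains the risk bound. □

### B.4 Proof for Theorem 2

*Proof.* **Upper bound.** The range of $\gamma$ gives $\sqrt{\gamma/\gamma_*}\le\tau$. The bound is trivial when $\gamma/\gamma_*$ is at most an absolute constant. We may therefore assume that $\gamma/\gamma_*$ and $\tau$ exceed suitable absolute constants.

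Take $\lambda$ and $c_0$ from Proposition 1, and put $K_0=\lfloor c_0\tau/8\rfloor$. By (2), $\lambda\ge4K_0$. Let $\kappa$ be the largest odd integer with $2\kappa K_0\le\lambda$. Then $\kappa\asymp1/(\rho\tau)$, and $\kappa\gamma\le1$ if the constant in the range of $\gamma$ is small enough. Put
$$k=\big\lceil\sqrt{6e/(\kappa\gamma)}\,\big\rceil,\qquad j=\lfloor K_0/k\rfloor.$$
Then $j\ge1$ and $j\asymp\tau\sqrt{\kappa\gamma}\asymp\sqrt{\gamma/\gamma_*}$.

With $H$ and $p$ from Lemma 4, define
$$r(s)=H(\sin s),\qquad\phi(s)=(1-r(s))\,p(r(s))^j.$$
This is a nonnegative trigonometric polynomial of degree at most $2\kappa jk\le\lambda$. It satisfies $\|\phi\|_\infty\le2\cdot6^{K_0}\le2T^{1/16}$, and $\phi\ge1$ on $[-1,0]$.

For $s\in[\gamma,1]$, we have $s\le\frac65\sin s$. Lemma 4 then gives $r(s)\ge\kappa\gamma/6$, so $p(r(s))\le1/e$. It also gives
$$s\phi(s)\le\frac6\kappa\,r(s)\,p(r(s))^j\le\frac6{\kappa k^2}\,e^{-(j-1)}\le\gamma e^{-j}.$$
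Considering $[-1,0]$, $(0,\gamma)$ and $[\gamma,1]$ separately, we obtain
$$\phi(s)(s^*-s)\ge\gamma\,\mathbf 1\{s\le0\}-\gamma e^{-j}\qquad\text{for }|s|\le1,\ s^*\ge\gamma.$$

Apply (10) to the vectors $y_t\mathbf x_t$, with $\phi_t=-\phi$ and $M=2T^{1/16}$. This gives
$$\mathcal M\le e^{-j}+48\,T^{-1/4}/\gamma.$$
By (2), $\gamma\ge\gamma_*\ge\rho^2\ge T^{-1/8}$. The second term is thus at most $48e^{-\tau/8}\le48\exp(-\frac18\sqrt{\gamma/\gamma_*})$, which proves the upper bound.

**Lower bound.** Take $k=\lceil4\tau\rceil$, $a=k/(e^2\Lambda)$ and $h=9\gamma$. Then $a\asymp\rho\tau$, and $a\le1$ by (2). The range of $\gamma$ ensures $h\le a/4$. Lemma 3(ii) gives $P,Q$, with $P$ supported in $[h/2,a]$ and
$$\theta\ge\exp(-6k\sqrt{h/a})\ge\exp\big(-C\sqrt{\gamma/\gamma_*}\big).$$
Proposition 2 applies to them. From (4), form the example
$$\mathbf x=\sigma\,(\mathbf v,z_1,z_2)/3\in\mathbb B^d,\qquad y=\sigma.$$

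Under $\mathcal H_1$, the vector $(\mathbf u_1,1,0)/\sqrt2$ has margin $\xi_1/(3\sqrt2)\ge\gamma$ on every example. Under $\mathcal H_2$, the same holds for $(\mathbf u_2,0,1)/\sqrt2$, with $\xi_2$ in place of $\xi_1$.

Fix $\mathbf u$. Let $\mathcal D_0$ be the law of $(\mathbf x,y)$ when $(\xi_1,\xi_2)$ has density $K(\cdot-h)\otimes K(\cdot+h)$. The law of an example under $\mathcal H_1$ dominates $\theta^2\mathcal D_0$.

Negating $\mathbf v$, $\xi_1$, $\xi_2$ and $\sigma$ preserves $\mathbf x$ and flips $y$. It also changes the density above to $K(\cdot+h)\otimes K(\cdot-h)$. The law under $\mathcal H_2$ therefore dominates $\theta^2$ times $\mathcal D_0$ with its labels flipped. Hence the errors of any fixed classifier under the two hypotheses sum to at least $\theta^2$.

For a classifier constructed by the server, both errors are functions of the view. By Proposition 2, their expectations under the respective hypotheses sum to at least $\theta^2-T^{-2}$. One of them is therefore at least $\theta^2/2-T^{-2}$. Averaging the same sum over the rounds gives the bound on $\mathcal M$, as in B.3. □

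### B.5 Proof for Corollary 1

*Proof.* **One bit.** With $B_w=0$ and $B_g=1$, we have $\rho\asymp1/\tau$ and $\gamma_*\asymp1/\tau^2$. Consider $\tau\approx C'\Xi$ and $\tau\approx c'\Xi$, for a large constant $C'$ and a small constant $c'$. The range of $d$ ensures **A3** in both cases. The condition on $\gamma$ in Theorem 2 holds because $\rho\tau\asymp1$ and $\Xi\ge C$.

At $\tau\approx C'\Xi$, the upper bounds in Theorems 1 and 2 show that a uniformly random iterate solves the task. At $\tau\approx c'\Xi$, the lower bounds give excess risk at least $2\varepsilon$, or error at least $1/3$. Having fewer users cannot help, since users can be ignored.

**Privacy, upper bound.** The estimate in B.1 has the form $\chi\mathbf b$, where $\chi$ is the user's bit and $\mathbf b$ is a vector known to the server. It satisfies $\mathbf E(\chi\|\mathbf b\|^2)\le V^2$.

Replace $\mathbf b$ by zero when $\|\mathbf b\|>V\sqrt T$. This creates a bias of norm at most $V/\sqrt T$. Release $\chi$ by randomized response, and let the server use the unbiased estimate of $\chi$, which is bounded by a constant. The resulting gradient estimate has norm at most $CV\sqrt T$.

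Run this for $T^2$ users. By **F4**, the average in (10) is at most $CV/\sqrt T$. The upper bounds in B.3 and B.4 follow with different constants.

**Privacy, lower bound.** We use rejection sampling, as in Bassily & Smith (2015). For a private randomizer $\mathcal A$ and a fixed example $o_0$, draw $Z\sim\mathcal A(o_0)$ from the shared string. A user with example $o$ sends the bit $1$ with probability
$$e^{-1}\,\frac{d\mathcal A(o)}{d\mathcal A(o_0)}(Z)\le1.$$
Overall, this happens with probability $1/e$ regardless of $o$, and an accepted $Z$ has law $\mathcal A(o)$.

To simulate $T'$ private users, assign $T'$ one-bit users to each of their randomizers and keep the first accepted sample. The simulation uses $(T')^2$ users and no downlink, and fails with probability at most $T'(1-1/e)^{T'}$. For $T'=\lceil e^{c'\Xi/2}\rceil$, this probability is negligible compared with $\varepsilon$ and with $1/12$. The one-bit lower bound therefore applies. □
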